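\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\NN}{\llbracket N\rrbracket}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}

\begin{document}

\title{When the SDP bound catches up on the floor layout problem:\\ A square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual bounds for the floor layout problem can be built by solving every subproblem on $k$
components, or by lifting a mixed-integer programming (MIP) formulation to level $t$ of a
semidefinite programming (SDP) hierarchy. Huchette, Dey and Vielma showed that first-level
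SDP relaxations do no better than $k=2$. In this paper, we analyze every level. For $N$
components of arbitrary sizes and bounded aspect ratio on a large floor, and $t\le\sqrt N$,
we prove that the worst-case gap of the Lasserre hierarchy is $N/t^2$ in one dimension, up to
a logarithmic factor, and $\sqrt N/t$ in two dimensions, up to a factor $N^{o(1)}$. On every
instance, level $\lceil\sqrt k\rceil$ recovers the $k$-component bound within a factor
$k^{o(1)}$, and no smaller power of $k$ does. We also determine the worst-case strength of
sparse valid inequalities up to a logarithmic factor, and give lower bounds on the size of
branch-and-bound trees that combine these techniques.
\end{abstract}

\section{Introduction}

A layout can be certified as good only if we can compute a dual bound close to its cost. For
the floor layout problem (FLP), this is the hard part: the continuous relaxation of the
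standard MIP formulation has value zero, and strengthened formulations still give poor bounds
\cite{HDVb}. Specialized relaxations work well in one dimension \cite{Amaral,AKV}, but have no
ready counterpart in two.

Huchette, Dey and Vielma \cite{HDV} proposed a bound $\omega_k$ that aggregates the optimal
costs of all subproblems on $k$ components. They proved that $\omega_2$ already equals a
first-level lifted SDP bound in one dimension, and the SDP bound of \cite{TAV} in two. They
also proved that, in one dimension, valid inequalities on \emph{disjoint} sets of $k$
components cannot beat $\omega_k$. This leaves open what higher levels, or overlapping
supports, can achieve. Their experiments could not decide the first question, as the second
level was too large to solve.

In this work, we answer both questions. In dimension $D\in\{1,2\}$, and up to subpolynomial
factors, the worst-case gap is $(N/k)^{1/D}$ for the inequalities supported on $k$
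components, and $(N/t^2)^{1/D}$ for level $t$ of the Lasserre hierarchy \cite{Las}. So the
comparison of \cite{HDV} reverses at high levels: the SDP gains a square over the subproblem
size, and its worst-case guarantee gains no more. The main step is a sum-of-squares proof, of
degree $k^{1/2+o(1)}$, that $k$ non-overlapping unit squares need area $k^{1-o(1)}$.

The closest earlier result we know is Potechin's theorem that the ordering principle on $n$
elements has sum-of-squares degree $n^{1/2+o(1)}$ \cite{Pot}. We share with it the use of
random orders, of Chebyshev polynomials (see also \cite{NS}), and of a reduction to one
variable (see also \cite{KLM}). That work concerns the refutation of a statement about a
single order, and involves no positions, objective or planar geometry. Our planar argument
builds on a counting idea from the positive-fraction Erd\H{o}s--Szekeres theorem of Suk and
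Zeng \cite{SZ}. To turn bounds into layouts, we use the spreading metrics of \cite{ENRS,RR}.

\section{Floor layout problem}

We use the unary formulation of \cite{HDV}. Component $i\in\NN\defeq\{1,\dots,N\}$ has center
$c_i$ and half-widths $\ell_i$. The variable $z^s_{i,j}$ indicates that $i$ precedes $j$ in
direction $s\in\{x,y\}$. We write $P(C)$ for the unordered pairs in $C$, and set
$d_{i,j}\defeq\sum_s d^s_{i,j}$ and $z^s_{i,i}\defeq0$. Given costs $p\ge0$, the problem is
\begin{subequations}\label{eq:flp}
\begin{align}
\gamma^*\defeq\min\quad&\sum_{\{i,j\}\in P(\NN)}p_{i,j}d_{i,j}\\
\text{s.t.}\quad&d^s_{i,j}\ge\pm(c^s_i-c^s_j),\qquad d^s_{i,j}\ge0\label{eq:dist}\\
&\ell^s_i\le c^s_i\le L^s-\ell^s_i,\qquad lb^s_i\le\ell^s_i\le ub^s_i\\
&4\ell^x_i\ell^y_i\ge\alpha_i\label{eq:area}\\
&c^s_i+\ell^s_i\le c^s_j-\ell^s_j+L^s(1-z^s_{i,j})\label{eq:bigM}\\
&\textstyle\sum_s(z^s_{i,j}+z^s_{j,i})=1,\qquad(z^s_{i,j})^2=z^s_{i,j},\label{eq:assign}
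\end{align}
\end{subequations}
with constraints for all $s$ and all $i\ne j$.

The \emph{size} of component $i$ is $a_i\defeq2\min_s lb^s_i>0$. We assume that the instance
is feasible and that, for a fixed $\beta\ge1$,
\[
2\,ub^s_i\le\beta a_i\qquad\text{and}\qquad L^s\ge3\beta\sum_i a_i .
\]
The first condition is the usual limit on aspect ratios. The second is the large-floor
assumption of \cite{HDV}, with a larger constant. Different components may have arbitrarily
different sizes. All implied constants depend on $\beta$ alone.

Any layout in $\mathbb R^D$ can be \emph{compressed} into a cube of side $\beta\sum_ia_i$ by
closing the gaps in its projection on each axis. This preserves all separations and increases
no distance.

\subsection{One-dimensional floor layout problem}

The 1D-FLP has the single direction $x$, fixed half-widths $\ell_i=a_i/2$, and no constraint
\eqref{eq:area}. It makes no difference below if its centers are only restricted to $[0,L]$,
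as in \cite{HDV}. We set $D=1$ for the 1D-FLP and $D=2$ for the FLP.

\subsection{Combinatorial bounding scheme}

Let $\gamma(C)$ be the optimal cost of the instance restricted to $C\subseteq\NN$. The bound
of \cite{HDV} is
\[
\omega_k\defeq\min_{d\ge0}\Big\{\sum_{P(\NN)}p_{i,j}d_{i,j}\;:\;
\sum_{P(C)}p_{i,j}d_{i,j}\ge\gamma(C)\text{ whenever }|C|\le k\Big\}.
\]
In particular, $\omega_2\ge\sum p_{i,j}(a_i+a_j)/2$. Call a valid linear inequality for
\eqref{eq:flp} \emph{$k$-sparse} if its variables involve at most $k$ components. For
$k\ge2$, let $\sigma_k$ be the bound given by all $k$-sparse inequalities together. They
include the constraints above, so $\omega_k\le\sigma_k$.

\subsection{Semidefinite bounding scheme}\label{ss:sdp}

A \emph{pseudo-measure of degree $e$} is a linear functional $\pE$ on the polynomials of
degree at most $e$ in $(c,d,\ell,z)$ such that
\[
\pE[q^2]\ge0,\qquad\pE[gq^2]\ge0,\qquad\pE[hq]=0
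\]
for every inequality $g\ge0$ and equation $h=0$ of \eqref{eq:flp}, whenever the argument has
degree at most $e$. The level-$t$ Lasserre bound $\lambda_t$ is the infimum of
$\sum p_{i,j}\pE[d_{i,j}]$ over pseudo-measures of degree $2t$ with $\pE[1]=1$. We write
$\lambda_{t,k}$ for this bound when all $k$-sparse inequalities are added to \eqref{eq:flp}
before lifting. Thus $\max\{\lambda_t,\sigma_k\}\le\lambda_{t,k}\le\gamma^*$.

We write $f\succeq_e0$ if $\pE[f]\ge0$ for every pseudo-measure of degree $e$. Polynomials in
$z$ that agree on all 0/1 vectors are interchangeable under $\pE$. An \emph{indicator} is a
polynomial in $z$ that is 0/1-valued on these vectors. A \emph{weight of degree $e$} is a
polynomial in $z$ that agrees on them with a sum of squares, both of degree at most $e$. Sums
and products of weights are weights, and an indicator of degree $e$ is a weight of degree
$2e$. We use four standard facts.
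\begin{enumerate}
\item[(F1)] If $\pE$ has degree $e$ and $W$ is a weight of degree $e'\le e$, then
$f\mapsto\pE[Wf]$ is a pseudo-measure of degree $e-e'$.
\item[(F2)] If $m$ is a sum of at most $k$ indicators of degree $e$, and the polynomial $F$ is
nonnegative on $[0,k]$, then $F(m)$ is a weight of degree $2e\deg F$. Indeed, $F(m)$ factors
into sums of squares and nonnegative combinations of $m$ and $k-m$.
\item[(F3)] If $\pE$ has degree $e$ and $\pE[1]=0$, then $\pE[f]=0$ for $\deg f\le e/2$, by
the Cauchy--Schwarz inequality.
\item[(F4)] $z^s_{i,j}\big(c^s_j-c^s_i-(a_i+a_j)/2\big)\succeq_40$, by multiplying
\eqref{eq:bigM} and the width bounds by $z^s_{i,j}$. With \eqref{eq:dist} and
\eqref{eq:assign}, this gives $d_{i,j}-(a_i+a_j)/2\succeq_40$.
\end{enumerate}
We also use the Fej\'er polynomial $G_\nu$ of degree $\nu-1$, defined by
$G_\nu(\sin^2\vartheta)=\big(\sin\nu\vartheta/(\nu\sin\vartheta)\big)^2$. It satisfies
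\begin{equation}\label{eq:fejer}
G_\nu(0)=1,\qquad0\le G_\nu(u)\le\min\Big\{1,\frac1{\nu^2u}\Big\}\text{ on }[0,1],\qquad
G_\nu\ge\frac4{\pi^2}\text{ on }[0,\nu^{-2}].
\end{equation}

\section{Comparison of the dual bounds}

We now state our main result.

\begin{theorem}\label{thm:main}
For every instance, every $t\ge2$ and every $2\le k\le N$:
\begin{enumerate}
\item[(a)] $\lambda_{t,k}\le O\big((t(t+k))^{1/D}\big)\,\omega_2$;
\item[(b)] $\gamma^*\le O\big((N/k)^{1/D}\log N\big)\,\sigma_k$;
\item[(c)] $\gamma^*\le\kappa_D(t)\,(1+N/t^2)^{1/D}(\log N)\,\lambda_t$.
\end{enumerate}
Here $\kappa_1(t)=O(1)$, and $\kappa_2(t)=\exp\big(O(\sqrt{\log t\log\log t})\big)=t^{o(1)}$
as $t\to\infty$.
\end{theorem}

The \emph{uniform instance} consists of $N$ unit intervals or unit squares, with all
$p_{i,j}=1$. It shows that the exponents in the theorem cannot be improved.

\begin{corollary}\label{cor:law}
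Let $2\le t\le\sqrt N$ and $2\le k\le N$.
\begin{enumerate}
\item[(i)] The worst-case ratio $\gamma^*/\lambda_t$ over instances with $N$ components is
$(N/t^2)^{1/D}$, up to a factor $O(\kappa_D(t)\log N)$. The worst-case ratio
$\gamma^*/\sigma_k$ is $(N/k)^{1/D}$, up to a factor $O(\log N)$.
\item[(ii)] Every instance has $\omega_k\le k^{o(1)}\lambda_{\lceil\sqrt k\rceil}$. For the
1D-FLP, the factor is $O(\log k)$.
\item[(iii)] The uniform instance has $\omega_k\ge\Omega\big((k/t^2)^{1/D}\big)\lambda_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the uniform instance, only $O(R^D)$ centers fit within distance $R\ge1$ of a given one. So
$\gamma(C)=\Omega(|C|^{2+1/D})$ for $|C|\ge2$, while $\omega_2=\binom N2$. Averaging the
constraints with $|C|=k$ gives $\omega_k\ge\Omega(k^{1/D})\omega_2$, and in particular
$\gamma^*\ge\Omega(N^{1/D})\omega_2$. Since $\lambda_t\le\lambda_{t,2}$ and
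$\sigma_k\le\lambda_{2,k}$, part (a) gives (iii) and the lower bounds in (i). The upper bounds
are parts (b) and (c).

For (ii), take a feasible $\pE$ at level $\lceil\sqrt k\rceil$. Its restriction to any $C$ with
$|C|\le k$ is feasible for the restricted instance. By (c),
$\gamma(C)\le K\sum_{P(C)}p_{i,j}\pE[d_{i,j}]$ with
$K=O(\kappa_D(\lceil\sqrt k\rceil)\log k)$. Hence $K\pE[d]$ is feasible for the program
defining $\omega_k$.
\end{proof}

\subsection{SDP relaxation quality}

Part (a) comes from a genuine probability distribution on layouts that overlap. We drop the
components at random on a segment that is far too short to hold them. In two dimensions, we
then cut the segment at random points and stack the pieces as rows. A square of low degree
cannot concentrate enough on the overlaps to detect them.

\begin{proposition}\label{prop:fake}
For all $t\ge1$ and $k\ge2$, there is a random point $(c,d,\ell,z)$ whose expectation
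functional is feasible for $\lambda_{t,k}$, and which has
$\E[d_{i,j}]\le O\big((t(t+k))^{1/D}\big)(a_i+a_j)$ for all $i\ne j$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:fake}.\end{proof}

Summing against $p$ proves Theorem~\ref{thm:main}(a).

\subsection{From distances to layouts}

For parts (b) and (c), we round a solution of the relaxation. Call a metric $\delta$ on $\NN$
\emph{$\Lambda$-spreading} if every $U\subseteq\NN$ with $|U|\ge2$ and diameter $R$ has
$\sum_{v\in U}a_v^D\le(\Lambda R)^D$. The next lemma adapts the standard rounding of spreading
metrics \cite{ENRS,RR} to unequal sizes.

\begin{lemma}\label{lem:round}
If $\delta$ is $\Lambda$-spreading, then
$\gamma^*\le O(\Lambda\log N)\sum p_{i,j}\delta_{i,j}$.
\end{lemma}

\begin{proof}
By \cite{FRT}, there is a random ultrametric $\tau\ge\delta$ with
$\E[\tau_{i,j}]\le O(\log N)\delta_{i,j}$ for all $i,j$. Order the components so that every
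ball of $\tau$ is consecutive. The components from $i$ to $j$ then form a set of
$\delta$-diameter at most $\tau_{i,j}$.

Round $\beta a_v$ up to a power of two $b_v$, and give the components consecutive intervals of
lengths $2b_v^D$. The interval of $v$ contains a dyadic interval of length $b_v^D$. Let $H$ be
the identity if $D=1$, and a measure-preserving Hilbert curve filling a large dyadic square if
$D=2$. Then $H$ maps these dyadic intervals onto cubes of sides $b_v$ with disjoint interiors,
and $\|H(u)-H(u')\|_1=O(|u-u'|^{1/D})$. Center each component in its cube, with $\ell_v=ub_v$.
Now $\|c_i-c_j\|_1=O(\Lambda\tau_{i,j})$. Compress the layout and take expectations.
\end{proof}

From now on, $\delta$ is the shortest-path metric for the edge lengths $d_{i,j}$, or
$\pE[d_{i,j}]$, of a solution of the relaxation at hand. These lengths are at least
$(a_i+a_j)/2$, so
\begin{equation}\label{eq:small}
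a_v\le2R\quad\text{for every $v$ in a set of diameter $R$ with at least two elements.}
\end{equation}
Thus $\delta$ is always $2N^{1/D}$-spreading. This proves (c) for bounded $t$.

\subsection{Sparse valid inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take a point satisfying all $k$-sparse inequalities, and a set $U$ of diameter $R$ with
$|U|\ge2$. Join one element of $U$ to the others by a tree of shortest paths. Every path in
this tree has length at most $2R$, and every vertex has size at most $2R$. By cutting an Euler
tour into pieces, we cover the tree with $O(N/k)$ subtrees of at most $k$ vertices each.

Let $C$ be one of them, fix $j\in C$, and let $\Delta_v$ be the sum of the $d$ variables along
the tree path from $j$ to $v$. Suppose that $A\defeq\sum_{v\in C}a_v^D>3(10R)^D$. In any
layout, the components of $C$ centered within distance $4R$ of $c_j$ contain disjoint cubes of
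sides $a_v$ inside a cube of side $10R$. They contribute at most $A/3$ to $A$. Hence
$\sum_{v\in C}a_v^D\Delta_v\ge8RA/3$ is valid and $k$-sparse. Our point violates it, since it
has $\Delta_v\le2R$. Therefore $A\le3(10R)^D$, and $\delta$ is $O((N/k)^{1/D})$-spreading. Now
apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{Lifted relaxations for the 1D-FLP}

The relaxations of \cite{Amaral,AKV} express the distance between two components through the
lengths of those in between. We show that level $t$ recovers a fraction $t^2/N$ of this
expression from the big-$M$ constraints.

\begin{proposition}\label{prop:line}
Let $t\ge9$. There is $\theta\le1$ with $\theta=\Omega(\min\{1,t^2/N\})$ such that every
pseudo-measure of degree $2t$ for the 1D-FLP satisfies, for all $i\ne j$,
\[
\pE[z_{i,j}(c_j-c_i)]\ge\frac{a_i+a_j}2\,\pE[z_{i,j}]+\theta\sum_va_v\,\pE[z_{i,v}z_{v,j}].
\]
Moreover, the values $\pE[z_{i,v}z_{v,j}]$ for the six orderings of a triple sum to $\pE[1]$.
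\end{proposition}
\begin{proof}See Appendix~\ref{app:line}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for $D=1$]
Sum \eqref{eq:dist} along a shortest path from $i$ to $j$, and multiply the two resulting
inequalities by $z_{i,j}$ and $z_{j,i}$. Proposition~\ref{prop:line} then gives
\[
\delta_{i,j}\ge\theta\Big(\frac{a_i+a_j}2+\sum_va_v\,\pE[z_{i,v}z_{v,j}+z_{j,v}z_{v,i}]\Big).
\]
Let $U$ have diameter $R$. Multiplying by $a_ia_j$ and summing over $P(U)$ yields
\[
R\sum_{P(U)}a_ia_j\ge\theta\Big(\sum_{P(U)}a_ia_j\frac{a_i+a_j}2+
\sum_{\{i,j,v\}\subseteq U}a_ia_ja_v\Big)
\ge\frac\theta3\Big(\sum_{v\in U}a_v\Big)\sum_{P(U)}a_ia_j .
\]
So $\delta$ is $(3/\theta)$-spreading, and Lemma~\ref{lem:round} applies.
\end{proof}

\subsection{Lifted relaxations for the FLP}

In two dimensions, the $z$ variables no longer describe an order. Each pair is compared in
only one direction, and the comparisons need not be transitive. We prove directly that the
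hierarchy can reason about area.

\begin{proposition}\label{prop:plane}
There is a nondecreasing function $\kappa(k)=\exp\big(O(\sqrt{\log k\log\log k})\big)$, with
$\kappa\ge1$, for which the following holds. Let $k\ge2$, and let $U$ be a set of at most $k$
components, all of size at least $1$. Let $o^s$ and $\Delta^s_v$ be affine functions with
$\Delta^s_v\pm(c^s_v-o^s)\succeq_40$ for all $v\in U$ and all $s$. Then every pseudo-measure
of degree at least $\kappa(k)\sqrt k$ with $\pE[1]=1$ satisfies
\[
|U|-\frac1w\sum_{v\in U}\pE[\Delta^x_v+\Delta^y_v]\le\kappa(k)\,w^2\qquad\forall w\ge1.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:plane}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for $D=2$]
We may assume that $t$ is large. Set $k=\lfloor(t/\kappa(t^2))^2\rfloor$, so that
$\kappa(k)\sqrt k\le t$. Let $U$ have diameter $R$ and at least two elements, with sizes
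$a_{(1)}\ge a_{(2)}\ge\cdots$. Fix $i\in U$, take $o^s=c^s_i$, and let $\Delta^s_v$ be the sum
of the $d^s$ variables along a shortest path from $i$ to $v$.

Apply Proposition~\ref{prop:plane} to the $\min\{j,k\}$ largest components of $U$, with
$a_{(j)}$ as the unit of length and $w=2R/a_{(j)}$. By \eqref{eq:small}, $w\ge1$. We obtain
$a_{(j)}^2\le8\kappa(k)R^2/\min\{j,k\}$. Summing over $j$ shows that $\delta$ is
$\Lambda$-spreading with $\Lambda^2=8\kappa(k)(1+\ln k+N/k)$. Lemma~\ref{lem:round} completes
the proof.
\end{proof}

\section{Computational consequences}

In the experiments of \cite{HDV}, the bound $\omega_k$ usually beat a MIP solver that was
given the same time. Our construction gives a theoretical counterpart to this observation,
even for a solver that uses SDP bounds at its nodes.

\begin{proposition}\label{prop:bb}
Consider a branch-and-bound tree for the uniform instance that branches on $z$ variables and
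has at most $2^h$ leaves. Suppose that each node uses the relaxation $\lambda_{t,k}$ together
with its branching equations. Then the dual bound of the tree is at most
$O\big((t(t+k))^{1/D}+h^2/N\big)\,\omega_2$.
\end{proposition}

\begin{proof}
Descend from the root, maintaining a set $Y$ of components that starts empty. If both children
of the current node contain a feasible layout, go to the one with fewer leaves and add the two
components of the branching variable to $Y$. Otherwise, go to the child that contains one.

A component that appears in no earlier branching can be moved to any side of all the others.
So any branching that involves it has two feasible children. By induction, all branching
equations on our path involve only components in $Y$. At the leaf, $|Y|\le2h$, and $Y$ has a
layout in a cube of side $|Y|$ that satisfies these equations.

Apply the construction of Appendix~\ref{app:fake} to $\NN\setminus Y$, and stack the layout of
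$Y$ on top as one more deterministic block. The feasibility proof is unchanged, and the
branching equations hold pointwise. The cost is at most
$N\sum_i\E\|c_i\|_1=O\big(N^2(t(t+k))^{1/D}+Nh^2\big)$.
\end{proof}

Hence, if $t(t+k)=o(N)$, certifying a constant fraction of $\gamma^*$ takes $2^{\Omega(N)}$
leaves for the 1D-FLP and $2^{\Omega(N^{3/4})}$ leaves for the FLP.

We close with the limits of these results. They concern formulation \eqref{eq:flp} and do not
rule out other relaxations: for equal sizes, spreading-metric linear programs already have gap
$O(\log N)$ \cite{ENRS,RR}. Our constants are large, so Corollary~\ref{cor:law}(ii) says
little at the instance sizes tested in \cite{HDV}. Finally, for $\omega_k$ itself we prove a
worst-case gap of $\Omega((N/k)^{1/D})$, but the matching guarantee is proved only for the
stronger bound $\sigma_k$.

\appendix

\section{Proof of Proposition~\ref{prop:fake}}\label{app:fake}

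Set $n=3t+1$ and $T=2n(n+k)$. Let $R=0$ if $D=1$, and $R=\lceil\sqrt{n(n+k)}\rceil$ if $D=2$.
In both cases $T\ge n(n+k+R)$.

\paragraph{Construction.}
Fix $\ell_i=ub_i$ and round $\beta a_i$ up to a power of two $b_i$. We build one block for each
class $V_b=\{i:b_i=b\}$. If $|V_b|\le T$, lay the class out without overlap in a grid of side
$\lceil|V_b|^{1/D}\rceil b$, with valid values of $z$.

Otherwise, call the class \emph{large}. Draw points $u_i$ for $i\in V_b$, and $R$ cut points,
independently and uniformly from $[0,T]$. Let $\xi(u)$ be the last cut point before $u$, or $0$
if there is none. Within the block, set
\[
c^x_i=b\big(\tfrac12+u_i-\xi(u_i)\big),\qquad
c^y_i=b\big(\tfrac12+\#\{\text{cut points before }u_i\}\big),
\]
omitting $c^y$ if $D=1$. For $u_i<u_j$, set $z^x_{i,j}=1$ if no cut point lies between them,
and $z^y_{i,j}=1$ otherwise. The block has width $(T+1)b$ and height $(R+1)b$.

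Different blocks are independent. Stack them in the last coordinate direction, by increasing
$b$, and set the $z$ variables between blocks accordingly. Finally, set
$d^s_{i,j}=c^s_i+c^s_j$.

Each block has sides at most $b|V_b|$, so all components lie in $[0,2\beta\sum_ia_i]^D$. In the
stacking direction, the block of class $b$ has extent $O(T^{1/D}b)$. Also,
$\E[u_i-\xi(u_i)]=T/(R+2)=O(T^{1/D})$. Summing a geometric series gives
$\E\|c_i\|_1=O(T^{1/D}a_i)$, and hence the bound on $\E[d_{i,j}]$.

\paragraph{Reduction to one spacing.}
The equations, the area constraints and the nonnegativity of squares hold pointwise. Every
remaining constraint is a valid linear inequality $g\ge0$ on a set $C$ of at most $k$
components. In each large class, \emph{mark} the cut points and the points $u_i$ with $i\in C$.
Let $\mathcal O$ be an event that fixes the order of the marked points in every large class. It
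suffices to show that $\E[1_{\mathcal O}q^2g]\ge0$ whenever $\deg q\le t$.

We may assume that $\E[1_{\mathcal O}q^2]>0$. Let $\E'$ be the expectation with density
proportional to $1_{\mathcal O}q^2$. We claim that the spacing between any two consecutive
marked points has mean at least $1$ under $\E'$.

Granting this, consider the $\E'$-means of the variables of $C$. Their $z$ part is constant on
$\mathcal O$, and so is integral. Separations within a row of a large class hold by the claim,
and all other separations hold pointwise. The means are therefore a feasible layout of $C$. It
extends to all components by putting the others in a row to the right of $2\beta\sum_ia_i$.
Since $g$ is valid and linear, $\E'[g]\ge0$.

\paragraph{Proof of the claim.}
Fix a large class with $\mu+1\le k+R$ marked points. A monomial of $q^2$ involves at most $4t$
unmarked points of this class. Once their order among themselves and the marked points is
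fixed, the monomial is a polynomial of degree at most $2t$ in the points of the class.
Integrating out the unmarked points over this order region adds at most $4t$ to the degree.
Averaging over the other classes adds nothing. So the conditional expectation of $q^2$, given
$\mathcal O$ and the marked points of this class, is a nonnegative polynomial of degree at most
$6t$ in those points.

Given $\mathcal O$, the $\mu+2$ spacings are uniform on a simplex. Write the chosen spacing as
$T\theta$. Then $\theta$ has density proportional to $(1-\theta)^\mu$, and the other spacings
are $1-\theta$ times an independent vector. Under $\E'$, the density of $\theta$ is therefore
$(1-\theta)^\mu\Psi(\theta)$, where $\Psi\ge0$ on $[0,1]$ and $\deg\Psi\le6t$.

Gauss quadrature with $n$ nodes for the weight $(1-\theta)^\mu$ has positive coefficients and
is exact up to degree $2n-1=6t+1$. Thus $\E'[\theta]$ is at least the smallest node (compare
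\cite{dKL}). The nodes lie in $(0,1)$ and are the zeros of the Jacobi polynomial
\cite[Sections~3.4 and~4.21]{Sze}
\[
{}_2F_1(-n,\,n+\mu+1;\,1;\,\theta)=1-n(n+\mu+1)\theta+\cdots .
\]
Their reciprocals sum to $n(n+\mu+1)\le T$. Hence every node is at least $1/T$. \qed

\section{Proof of Proposition~\ref{prop:line}}\label{app:line}

\paragraph{Identities on orders.}
We first show that
\begin{equation}\label{eq:orders}
\pE[fg]=0\quad\text{if $g$ is affine, $\deg f\le t-2$, and $f(z)$ vanishes on all linear
orders.}
\end{equation}
Let $W=z_{u,v}z_{v,w}z_{w,u}$. Multiplying (F4) for these three pairs by $W$ and adding gives
$-(a_u+a_v+a_w)\pE[W]\ge0$. By (F1) and (F3), $\pE[Wq]=0$ for $\deg q\le t-3$. Now add the
reverse cycle, and eliminate $z_{j,i}=1-z_{i,j}$ for $i<j$. The same conclusion follows with $W$
replaced by
\[
z_{u,v}z_{v,w}+z_{u,w}-z_{u,v}z_{u,w}-z_{u,w}z_{v,w}\qquad(u<v<w).
\]
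Use this relation to rewrite $z_{u,w}z_{v,w}$, and use $z^2=z$. Each step lowers the sum of the
second indices in a monomial and does not raise its degree. So $f$ reduces to a combination of
monomials with distinct second indices, the basis of \cite{VG}. There are $N!$ such monomials.
By the same reduction, they span all functions on the $N!$ orders, so they are linearly
independent there. Thus $f$ reduces to zero, which proves \eqref{eq:orders}. The statement
about triples is a special case.

\paragraph{A convex polynomial.}
Let $\nu=\lfloor t/9\rfloor$ and define
\[
\Psi(u)=\int_u^1(u'-u)\,G_\nu(u')^4\,du',\qquad F(m)=\frac{\Psi(m/N)}{\Psi(0)},\qquad
\theta=1-F(1).
\]
Then $F$ has degree $4\nu-2$ and $F(0)=1$. It is nonnegative, nonincreasing and convex on
$[0,N]$. By \eqref{eq:fejer}, $\Psi(0)\le\nu^{-4}$, and $-\Psi'=\Omega(\nu^{-2})$ on
$[0,1/(2\nu^2)]$. Hence $\theta=\Omega(\min\{1,\nu^2/N\})$.

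\paragraph{A flow from $i$ to $j$.}
Write $\partial F(m)=F(m+1)-F(m)$, and let $m_{u,v}=\sum_wz_{u,w}z_{w,v}$ count the components
between $u$ and $v$. For distinct $u,v\notin\{i,j\}$, set
\begin{align*}
\varphi_{i,j}&=z_{i,j}F(m_{i,j}),&
\varphi_{u,v}&=z_{i,u}z_{u,v}z_{v,j}\,\partial^2F(m_{u,v}),\\
\varphi_{i,v}&=-z_{i,v}z_{v,j}\,\partial F(m_{i,v}),&
\varphi_{v,j}&=-z_{i,v}z_{v,j}\,\partial F(m_{v,j}),
\end{align*}
and let $\varphi$ be zero on all other arcs. These polynomials have degree at most
$8\nu-1\le t-2$. By (F2), they are weights of degree $16\nu-2\le2t-4$.

Evaluate $\varphi$ at a linear order. If $j$ precedes $i$, it vanishes. Otherwise, the flow out
of $i$ telescopes to $F(0)=1$. For $v$ between $i$ and $j$, the flow out of $v$ is
\[
-\partial F(m_{v,j})+\sum_{m=0}^{m_{v,j}-1}\partial^2F(m)=-\partial F(0)=\theta .
\]
By symmetry, the flow into $v$ is $\theta$ and the flow into $j$ is $1$. Therefore (F4) and
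\eqref{eq:orders} give
\begin{align*}
0&\le\sum_{u\ne v}\pE\Big[\varphi_{u,v}\Big(c_v-c_u-\frac{a_u+a_v}2\Big)\Big]\\
&=\pE\Big[z_{i,j}\Big(c_j-c_i-\frac{a_i+a_j}2\Big)\Big]-\theta\sum_va_v\,\pE[z_{i,v}z_{v,j}],
\end{align*}
as required. \qed

\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

The proof repeatedly passes to smaller boxes. We sample a few components from the current box
and condition on their $z$ variables, which produces a true layout of the sample. From this
layout we choose smaller boxes, in which membership can be tested by $z$ variables alone. Each
round of sampling costs degree about $\sqrt k$, however few components the current box holds.

Let $J$ be an integer above a sufficiently large absolute constant, and set
\[
r=2^J,\quad\eta=\frac1{32(J+1)},\quad M=2r(J+1),\quad n=r^6,\quad K=\frac{400}{\eta^4},\quad
\rho=\frac r{2K^2}\ge\sqrt r .
\]

\subsection{Covering a layout by brackets}

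Let $Q$ be a finite set of points in a rectangle with sides $W^x,W^y$. Suppose that every two
distinct points $u,v$ satisfy a relation $u\to_sv$ or $v\to_su$ for some direction $s$. A
\emph{bracket} $B$ consists of:
\begin{itemize}
\item numbers $\epsilon^x_B,\epsilon^y_B\in[1/r,1]$ with $\epsilon^x_B\epsilon^y_B\le2/r$;
\item a set of \emph{closed} directions, where $\epsilon^s_B=1$ if $s$ is not closed;
\item for each closed $s$, points $u^s_-,u^s_+\in Q$ whose $s$-coordinates differ by at most
$\epsilon^s_BW^s$.
\end{itemize}
It \emph{covers} $v$ if $u^s_-\to_sv\to_su^s_+$ for every closed $s$.

\begin{lemma}\label{lem:bracket}
Some family of at most $M$ brackets covers at least $\eta^4(|Q|/2-2M)$ points.
\end{lemma}

\begin{proof}
For $0\le i\le J$, let grid $i$ divide the rectangle into $2^i$ equal columns and $2^{J-i}$
equal rows. We identify a cell with its set of points. Call a point $v$ \emph{$(i,s)$-inner}
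if its cell $C$ in grid $i$ has at least $\eta|C|$ points $u$ with $u\to_sv$, and at least
$\eta|C|$ points $u$ with $v\to_su$.

The points of $C$ that are inner in neither direction fall into four types, according to
whether predecessors or successors are scarce in each direction. Counting the relations within
a type with $q$ points gives $\binom q2\le2\eta|C|q$, so $q\le4\eta|C|+1$. Over all cells and
grids, this accounts for at most $(J+1)(16\eta|Q|+4r)=|Q|/2+2M$ points. Call the other points
\emph{good}.

A good point is inner in some direction for every $i$. So it is $(0,y)$-inner, or it is
$(J,x)$-inner, or it is both $(i,x)$-inner and $(i+1,y)$-inner for some $i<J$.

For every nonempty cell of every grid and every $s$, draw $u^s_-$ and $u^s_+$ independently and
uniformly from the cell. Form a bracket from each of the following:
\begin{itemize}
\item the $y$-pair of a cell of grid $0$, with $\epsilon=(1,1/r)$;
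\item the $x$-pair of a cell of grid $J$, with $\epsilon=(1/r,1)$;
\item the $x$-pair of a cell of grid $i$ and the $y$-pair of an intersecting cell of grid
$i+1$, with $\epsilon=(2^{-i},2^{i+1-J})$.
\end{itemize}
There are at most $2r+2rJ=M$ brackets, and each good point is covered with probability at least
$\eta^4$.
\end{proof}

\subsection{The induction}

Let $h$ be the least integer with $\rho^h>k$, and set
\[
e_j=4M(h-j),\qquad A_j=4n^2(KM)^j,\qquad\nu=\lceil2\sqrt{nk}\rceil,\qquad\tau=40n^2e_0\nu .
\]

\begin{lemma}\label{lem:induction}
Let $0\le j\le h$. For $v\in U$, let $\chi_v$ be indicators of degree at most $e_j$, and let
$o^s,\Delta^s_v$ be affine functions with
\begin{equation}\label{eq:frame}
\chi_v\big(\Delta^s_v\pm(c^s_v-o^s)\big)\succeq_{2e_j+4}0 .
\end{equation}
Let $w^x,w^y\ge1$ satisfy $w^xw^y<\rho^j$, and put $f_v=\Delta^x_v/w^x+\Delta^y_v/w^y$. Then
\[
A_j-\sum_{v\in U}\chi_v(1-f_v)\succeq_{j\tau}0 .
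\]
\end{lemma}

\begin{proof}
For $j=0$, no such $w^x,w^y$ exist. Let $j\ge1$, and suppose that a pseudo-measure $\pE$ of
degree $j\tau$ violates the conclusion. By (F3), we may assume that $\pE[1]=1$. Put
$m=\sum_v\chi_v$ and $\bar m=\pE[m]$. By \eqref{eq:frame}, $\chi_vf_v\succeq_{2e_j+4}0$, so
\begin{equation}\label{eq:contra}
\bar m>A_j\ge4n^2\qquad\text{and}\qquad\sum_v\pE[\chi_vf_v]<\bar m .
\end{equation}

\paragraph{Sampling.}
Define the polynomials $F(u)=(1-G_\nu(u/k))/u$ and $H(u)=(uF(u))^{2n-1}$. By \eqref{eq:fejer},
$F\ge0$ and $0\le H\le1$ on $[0,k]$. On $[1,k]$, we have $H\ge(1-1/(4n))^{2n-1}\ge1/2$. So
$F(m)$ and $1-H(m)$ are weights, by (F2). So is $\chi_v(H(m)-1/2)$, because $m$ may be replaced
there by $1+\sum_{u\ne v}\chi_u$.

A \emph{sample} $X$ is a sequence $v_1,\dots,v_{2n}$ in $U$, possibly with repetitions,
together with a 0/1 assignment to the $z$ variables among its entries. Let $I_X$ be the
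indicator of this assignment. The \emph{first half} $S$ of $X$ consists of $v_1,\dots,v_n$ and
the assignment among them, with indicator $I_S$. Define
\[
W_X=I_X\,F(m)^{2n-1}\prod_{i\le2n}\chi_{v_i},\qquad
V_S=I_S\,m^{n-1}F(m)^{2n-1}\prod_{i\le n}\chi_{v_i}.
\]
All the weights introduced so far have degree at most $16n^2+4ne_0(\nu+1)\le\tau-4e_0-4$. This
leaves enough degree for every use of (F1) below. For any $i>n$ and $v\in U$,
\begin{equation}\label{eq:sums}
\sum_XW_X=mH(m),\qquad\sum_SV_S=H(m),\qquad
\sum_{X\text{ extends }S,\ v_i=v}W_X=V_S\,\chi_v .
\end{equation}
Hence $Z\defeq\sum_X\pE[W_X]\ge\bar m/2$.

Draw $X$ with probability $\pE[W_X]/Z$. This is a genuine distribution, with expectation $\E$.
For affine $g$, put $g(X)=\pE[W_Xg]/\pE[W_X]$ and $g(S)=\E[g(X)\mid S]$. Samples of probability
zero have $\pE[W_Xg]=0$ by (F3), and can be ignored. We record four properties.
\begin{enumerate}
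\item[(S1)] Permuting the positions of $X$ changes neither its probability nor any $g(X)$.
\item[(S2)] The assignment of $X$ satisfies \eqref{eq:assign}. If it has $z^s_{u,v}=1$, then
$c^s_v(X)\ge c^s_u(X)+1$, by (F4). Every entry $v$ has
$|c^s_v(X)-o^s(X)|\le\Delta^s_v(X)$, by \eqref{eq:frame}. By averaging, the same holds for $S$.
\item[(S3)] $\E[f_{v_i}(X)]=Z^{-1}\sum_v\pE[H(m)\chi_vf_v]\le2$ for all $i$, by
\eqref{eq:contra}.
\item[(S4)] $\Pr[v_i=v_{i'}]=Z^{-1}\pE[H(m)]\le2/\bar m$ for $i\ne i'$.
\end{enumerate}

\paragraph{Choosing brackets.}
If $S$ has a repeated entry, let $Q_S=\emptyset$. Otherwise, let $Q_S$ be the set of its
entries $v$ with $f_v(S)\le8$. By (S4) and \eqref{eq:contra}, a repetition has probability at
most $1/4$. By (S3) and Markov's inequality, so does the event $f_{v_i}(S)>8$. Thus
$\E|Q_S|\ge n/2$.

By (S2), the points $c_v(S)$ for $v\in Q_S$ lie in a rectangle with sides $16w^s$. Apply
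Lemma~\ref{lem:bracket}, where $u\to_sv$ means $z^s_{u,v}=1$. Discard the brackets that cover
no point of $Q_S$, and order the rest. This list depends on $S$ alone. For each bracket $B$ and
each closed $s$, (S2) gives
\begin{equation}\label{eq:width}
2\le c^s_{u^s_+}(S)-c^s_{u^s_-}(S)\le16\,\epsilon^s_Bw^s .
\end{equation}
Covering is defined by $z$ variables, so it makes sense for every $v\in U$. Let $\psi_{B,v}$ be
the indicator that $B$ is the first bracket in the list to cover $v$. It has degree at most
$4M$.

\paragraph{Applying the induction hypothesis.}
For each $S$ and $B$, we use the indicators $\chi_v\psi_{B,v}$ and the widths
$K\epsilon^s_Bw^s$. These widths are at least $1$: by \eqref{eq:width} in a closed direction,
and since $\epsilon^s_B=1$ otherwise. Their product is at most $w^xw^y/\rho<\rho^{j-1}$.

In a closed direction, replace $o^s$ by $c^s_{u^s_-}$, and $\Delta^s_v$ by
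$c^s_{u^s_+}-c^s_{u^s_-}$. Then \eqref{eq:frame} holds for $j-1$ by (F4), because $\psi_{B,v}$
has the factors $z^s_{u^s_-,v}$ and $z^s_{v,u^s_+}$. In a direction that is not closed, keep
$o^s$ and $\Delta^s_v$, and multiply \eqref{eq:frame} by $\psi_{B,v}$. Let $f_{B,v}$ be the
resulting version of $f_v$.

The induction hypothesis, applied to the pseudo-measure $\pE[V_S\,\cdot\,]$, gives
\[
\sum_v\pE\big[V_S\chi_v\psi_{B,v}(1-f_{B,v})\big]\le A_{j-1}\pE[V_S].
\]
The assignment of $X$ determines a 0/1 value $\psi_{B,v_i}(X)$ for each entry. Summing over $B$
and $S$ and using \eqref{eq:sums}, we find that for every $i>n$,
\begin{equation}\label{eq:upper}
Z\;\E\Big[\sum_B\psi_{B,v_i}(X)\big(1-f_{B,v_i}(X)\big)\Big]\le MA_{j-1}.
\end{equation}

Let $\pi_B$ and $\pi'_B$ be the fractions of positions $i$ with $\psi_{B,v_i}(X)=1$ in the
first and second halves of $X$, respectively. Both $\sum_B\pi_B$ and $\sum_B\pi'_B$ are at most
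$1$. Put
\[
g_B=\sum_{s\text{ closed}}\frac{c^s_{u^s_+}-c^s_{u^s_-}}{\epsilon^s_Bw^s},\qquad
\Phi(X)=\sum_{i\le2n}f_{v_i}(X).
\]
By (S2), $0\le g_B(X)\le r\Phi(X)$ and $f_{B,v_i}(X)\le(f_{v_i}(X)+g_B(X))/K$. By
\eqref{eq:width}, $g_B(S)\le32$. Averaging \eqref{eq:upper} over $i>n$ and using (S3) gives
\begin{equation}\label{eq:upper2}
Z\Big(\E\sum_B\pi'_B-\frac2K-\frac1K\,\E\sum_B\pi'_B\,g_B(X)\Big)\le MA_{j-1}.
\end{equation}

\paragraph{Comparing the two halves.}
We use the symmetrization argument of \cite{VC}. Call $X$ \emph{bad} if $|\pi_B-\pi'_B|>r^{-2}$
for some $B$. Condition on $X$ up to a permutation of its positions. By (S1), this fixes
$\Phi$, and the first half is a uniformly random set of $n$ of the $2n$ entries.

The entries counted by $\pi_B$ and $\pi'_B$ are determined by a list of at most $M$ brackets,
each given by at most four entries. So they form one of at most $M(2n+1)^{4M}$ sets, and this
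family of sets does not depend on the permutation. For a fixed set, Hoeffding's inequality for
sampling without replacement \cite{Hoe} shows that its fractions in the two halves differ by
more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$. Thus, for large $J$,
the conditional probability that $X$ is bad is at most
\[
2M(2n+1)^{4M}e^{-r^2/2}\le e^{-r}.
\]

Lemma~\ref{lem:bracket} and $\E|Q_S|\ge n/2$ give $\E\sum_B\pi_B\ge\eta^4(1/4-2M/n)$. Also,
$\pi_B$ depends only on $S$, and $\E\Phi\le4n$ by (S3). For large $J$, it follows that
\begin{align*}
\E\sum_B\pi'_B&\ge\eta^4\Big(\frac14-\frac{2M}n\Big)-\frac M{r^2}-e^{-r}\ge\frac{\eta^4}5,\\
\E\sum_B\pi'_B\,g_B(X)&\le\E\sum_B(\pi_B+r^{-2})\,g_B(S)+re^{-r}\,\E\Phi
\le32\Big(1+\frac M{r^2}\Big)+4nre^{-r}\le38 .
\end{align*}
Since $40/K=\eta^4/10$, inequality \eqref{eq:upper2} yields $Z\eta^4/10\le MA_{j-1}$. Hence
$\bar m\le2Z\le20\eta^{-4}MA_{j-1}\le A_j$, which contradicts \eqref{eq:contra}.
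\end{proof}

\subsection{Choice of parameters}

Proposition~\ref{prop:plane} is trivial if $w^2>k$. Otherwise, let $j\le h$ be the least integer
with $\rho^j>w^2$. Apply Lemma~\ref{lem:induction} with $\chi_v=1$ and $w^x=w^y=w$. It bounds
the left-hand side of the proposition by
\[
A_j\le4n^2\rho\,(KM/\rho)^h\,w^2,
\]
and needs degree at most $h\tau\le2^{O(J)}h^2\sqrt k$. Here $KM/\rho=O(J^{13})$ and
$h\le1+2(\log_2k)/J$. So both $A_j/w^2$ and $h\tau/\sqrt k$ are at most
\[
\exp\Big(O\Big(J+\frac{\log k\,\log J}J\Big)\Big).
\]
Taking $J$ of order $\sqrt{\log k\log\log k}$, and no smaller than the required constant,
completes the proof. \qed

\end{document}
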